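# Sharp rates for the partial graphical model with a structural prior on the direct links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partial Gaussian graphical model in which the direct links between predictors and responses receive both an $\ell_1$ penalty and a generalized Gaussian prior built on a graph Laplacian. The available error bounds have the same order with or without the prior. We show that the best error of this estimator is governed by a critical radius attached to the graph. The upper bound holds on every graph. The matching lower bound holds under a geometric condition, simultaneously for all regularization parameters and all shapes of the prior. We compute the radius up to constants on lattices of dimension at most three. The two penalties together can be polynomially better than either one alone, and can be consistent with more active predictors than observations. However, they miss the minimax rate by a power of the dimension, and in very high dimension the benefit of the prior disappears. A coordinatewise Laplace prior repairs this. The results also apply to the structured Elastic-Net.

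## 1. Introduction

When predictors are arranged along a genome, a time axis or an image, neighboring predictors are expected to act on the responses in similar ways. Chiquet *et al.* [4] built this expectation into the partial graphical model through a Gaussian prior on the direct links. Okome Obiang, Jézéquel and Proïa [12] generalized the prior and proved an error bound. Their simulations show a clear benefit of structuring, but their bound has the order of the unstructured one. We ask whether the prior improves the rate of estimation, by how much, and whether the improvement survives when the predictors are very numerous.

### 1.1. Notation

For vectors and matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean or Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. The norms $|\cdot|_1$ and $|\cdot|_\infty$ are elementwise, and $|\cdot|_1^-$ omits the diagonal. The $j$-th row of a matrix $U$ is $U_j$.

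Throughout, $L$ is the Laplacian of a graph with non-negative weights on $p\ge2$ predictors. Thus, for matrices with $p$ rows,
$$\langle U,LV\rangle=\sum_{i<j}|L_{ij}|\,\langle U_i-U_j,V_i-V_j\rangle. \tag{1.1}$$
We set $\|U\|_L^2=\langle U,LU\rangle$ and $Q_t=(I_p+tL)^{-1}$. The vector $\zeta$ is standard Gaussian in $\mathbb R^p$, and $\mathrm{soft}(x,a)$ is coordinatewise soft-thresholding at level $a$.

The positive constants $c,C,C_0,\dots$ depend only on the number $q$ of responses and on the constants $\kappa$ and $A$ of the hypotheses below. The values of $c$ and $C$ may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$.

### 1.2. The partial graphical model and its structural prior

We observe $X\in\mathbb R^{n\times p}$ and $Y=XB^*+E\in\mathbb R^{n\times q}$. The rows of $X$ are $\mathcal N(0,\Sigma^*_{xx})$, those of $E$ are $\mathcal N(0,\Omega_{yy}^{*\,-1})$, and all are independent. The direct links are $\Omega^*_{yx}=-\Omega^*_{yy}B^{*t}$, and the parameter is $\theta^*=(\Omega^*_{yy},\Omega^*_{yx})$. With $S_{yy},S_{yx},S_{xx}$ the sample covariances, the estimator of [12] minimizes
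$$\begin{aligned}F(\theta)={}&-\ln\det\Omega_{yy}+\langle S_{yy},\Omega_{yy}\rangle+2\langle S_{yx},\Omega_{yx}\rangle+\langle S_{xx},\Omega_{yx}^t\Omega_{yy}^{-1}\Omega_{yx}\rangle\\&+\eta\,\langle L,\Omega_{yx}^t\Omega_{yy}^{-1}\Omega_{yx}\rangle^\beta+\lambda|\Omega_{yy}|_1^-+2\mu|\Omega_{yx}|_1\end{aligned}\tag{1.2}$$
over $\Omega_{yy}\succ0$ and $\Omega_{yx}$. We have rescaled $\mu$ by a factor 2. This objective is convex for $\beta\ge1$ [12, Prop. 2.1].

The case $\eta=0$ is due to Sohn and Kim [17] and Yuan and Zhang [22], and the case $\lambda=0$, $\beta=1$ to [4]. With $s$ active predictors, both [22] and [12] give a squared error of order $s\ln p/n$ when $n\gtrsim s\ln p$. They require $\mu$ to exceed the largest entry of the score, and this choice alone produces a bias of that order. The conclusion of [12] leaves open the cases $\lambda=0$, $\beta=1/2$ and $p\gg n$. Fully Bayesian procedures are developed in [13], and dense diagonal blocks are considered in [10].

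For one response, the regression coefficients given by (1.2) are those of the structured Elastic-Net [16], also known as network-constrained regularization [8], Smooth-Lasso [6] or GraphNet [5]. The closest theory is that of Hebiri and van de Geer [6], where the quadratic term weakens the restricted eigenvalue condition behind a bound of Lasso type. Huang *et al.* [7] prove an oracle property for a concave variant, under a minimal signal condition. We know of no earlier matching bounds for the combined penalty.

Without sparsity, Laplacian smoothing on lattices is analyzed in [15]. For other pairs of structures, such as sparsity and low rank, Oymak *et al.* [14] show that adding two norms does no better than using the best one. The behavior found here is different.

### 1.3. Organization of the paper

We have three goals:

1. Determine the best error of (1.2) over all values of $(\lambda,\mu,\eta,\beta)$.
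2. Make it explicit for the structure matrices used in practice.
3. Compare it with the best error of any estimator, and close the gap.

Section 2 deals with the first goal and Section 3 with the other two. Section 4 concludes, and Section 5 contains the proofs.

## 2. The critical radius of a structural prior

Fix $\kappa\ge1$, an integer $1\le s\le p$ and $R>0$. We consider the models satisfying the following hypothesis.

**(H$_1$)** The eigenvalues of $\Sigma^*_{xx}$ and $\Omega^*_{yy}$ lie in $[\kappa^{-1},\kappa]$. The matrix $\Omega^*_{yx}$ has at most $s$ non-zero columns, $\|\Omega^*_{yx}\|\le1$ and $\operatorname{tr}(\Omega^*_{yx}L\Omega^{*t}_{yx})\le R$.

Thus $R$ measures the roughness of the direct links. To reach an error $\varepsilon$, the bias allows at most $\mu\asymp\varepsilon/\sqrt s$ and $\eta\asymp\varepsilon^2/R$. The noise that the two penalties can absorb at these levels is described by the symmetric convex set
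$$\mathcal B_\varepsilon=\Big\{z+Lw:\ |z|_\infty\le\frac{\varepsilon}{\sqrt s},\ \ \|w\|\le\frac{\varepsilon^3}{R},\ \ \|w\|_L^2\le\frac{\varepsilon^3}{R}\Big\}\subset\mathbb R^p .$$
Let $\delta(\varepsilon)=\mathbb E\operatorname{dist}(\zeta/\sqrt n,\mathcal B_\varepsilon)$, which is continuous and non-increasing. The *critical radius* is
$$\varepsilon_n=\varepsilon_n(s,R)=\min\{\varepsilon\ge n^{-1/2}:\ \delta(\varepsilon)\le\varepsilon\}.$$
We also allow $R=\infty$ in this definition, meaning that $w=0$.

**Theorem 2.1.** *Let $L$ be any graph Laplacian. Assume (H$_1$) and $\varepsilon_n\le\varepsilon\le c$, and take*
$$\beta=1,\qquad 0\le\lambda\le\varepsilon,\qquad\mu=C_0\,\varepsilon/\sqrt s,\qquad\eta=\varepsilon^2/R .$$
*With probability at least $1-Ce^{-n\varepsilon^2}$, the objective (1.2) has a minimizer, and every minimizer satisfies $\|\widehat\theta-\theta^*\|\le C\varepsilon$.*

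*Proof.* See Section 5.2. ∎

The theorem allows $\lambda=0$ and $s>n$, and $\mu$ may be far below the size $n^{-1/2}$ of a single entry of the score.

For the converse, the class must contain links that vary at all relevant scales. Given $A\ge1$, call a unit vector $g$ a *$\nu$-bump* if $\|g\|_L^2\ge\nu/A$ and $\|Lg\|\le A\nu$.

**(H$_2$)** We have $\|L\|_2\le A$, and there is $\nu_0\in[p^{-2},\min\{1,R\}]$ with the following property. For every $\nu\in[\nu_0,1]$, there are a $\nu_0$-bump $f$ with $0\le f_j\le A/\sqrt s$ and a $\nu$-bump $g$ whose supports are disjoint, are joined by no edge, and contain at most $s$ vertices in total.

**Theorem 2.2.** *Assume (H$_2$), $n\ge\ln p$ and $0<\varepsilon\le c\min\{1,\varepsilon_n(s,R)\}$. There is a model satisfying (H$_1$), with $\Sigma_{xx}^*=I_p$ and $\Omega^*_{yy}=I_q$, for which the following holds with probability at least $1-Ce^{-n\varepsilon^2}$. For all $\lambda,\mu,\eta\ge0$ and all $\beta>0$, every local minimizer of (1.2) satisfies*
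$$\|\widehat\theta-\theta^*\|>\varepsilon .$$
*If only $\eta=0$ is allowed, $\varepsilon_n(s,R)$ may be replaced by $\varepsilon_n(s,\infty)$. If only $\mu=0$ is allowed, it may be replaced by $\varepsilon_n(p,R)$.*

*Proof.* See Section 5.3. ∎

**Remark 2.1** (Calibration and shape). The lower bound holds on one event for all parameters. It therefore covers cross-validation, and even a calibration that knows $\theta^*$. In particular no shape $\beta$, including the multivariate Laplace case $\beta=1/2$, improves on the Gaussian prior by more than a constant factor.

**Remark 2.2** (Structured Elastic-Net). Let $q=1$ and let $\widehat B$ minimize $\|Y-XB\|^2/n+\eta\|B\|_L^2+2\mu|B|_1$. Both theorems hold for this estimator, with the error measured by $\|\widehat B-B^*\|+\|X(\widehat B-B^*)\|/\sqrt n$. This is checked at the end of Section 5.3.

**Remark 2.3** (Related ideas). Describing the error of a convex estimator by a Gaussian fixed point is in the spirit of [3, 18]. Bounding it from below by opposing noise and bias is in the spirit of Bellec [1]. For the upper bound, the usual argument that pairs the optimality equation with the error only gives $\sqrt\varepsilon$ here. We pair it a second time with a monotone nonlinear function of the error, a device borrowed from semilinear elliptic equations [2].

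## 3. Explicit rates on lattices

Let $L$ be the Laplacian of the lattice $\{1,\dots,m\}^d$, with $p=m^d$ and $d\in\{1,2,3\}$. For $d=1$, this is twice the first-difference matrix used in the experiments of [12]. We assume that
$$6^d\le s\le p\qquad\text{and}\qquad R\ge s^{-2/d}. \tag{3.1}$$
The second condition ensures that the class contains sparse links with norm of order one.

### 3.1. The rate of the structured estimator

Set
$$a_1=\frac{p\,n^2R^2}{s^3},\qquad a_2=\frac{p\sqrt n\,R}{s^{3/2}},\qquad \chi=a_1^{\frac d{2d+4}}+\begin{cases}a_2^{2/5}&\text{if }d=1,\\ \big(a_2\ln(e+1/a_2)\big)^{2/3}&\text{if }d=2,\\ a_2^{2/3}&\text{if }d=3.\end{cases}$$

**Theorem 3.1.** *Under (3.1), hypothesis (H$_2$) holds with an absolute constant $A$, and*
$$\varepsilon_n^2(s,R)\asymp\frac sn\,\ln\Big(1+\min\Big\{\frac ps,\ \chi\Big\}\Big).$$

*Proof.* See Section 5.4. ∎

Together with Theorems 2.1 and 2.2, this gives the best worst-case error of (1.2) with no logarithmic gap. For $d=1$ and $\chi\le1$, it reads
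$$\varepsilon_n^2\asymp\Big(\frac ps\Big)^{1/6}\Big(\frac{s^2R}{n^2}\Big)^{1/3}+\Big(\frac{p\,sR}{n^2}\Big)^{2/5}. \tag{3.2}$$

### 3.2. The minimax rate and a Laplace prior

For $\ell>0$, let
$$\rho^2(\ell)=\min\Big\{\frac{s\ell}n,\ \Big(\frac{s\ell}{n}\Big)^{\frac2{d+2}}R^{\frac d{d+2}}\Big\}.$$
Let $\widetilde\theta$ minimize the convex objective obtained from (1.2) by taking $\lambda=\eta=0$ and adding $2\mu t\,|\Omega_{yx}L|_1$. This corresponds to independent Laplace priors on the entries of $\Omega_{yx}L$. Penalties of this kind go back to the Fused-Lasso [19] and to trend filtering on graphs [21].

**Theorem 3.2.**

*(i) On any graph, let $t\ge0$ and $v(t)=\max_j(Q_t^2)_{jj}$. Assume (H$_1$) and*
$$\frac{(1+s\,v(t))\ln p}{n}+tR\le\varepsilon^2\le c .$$
*If $\mu=C_0\varepsilon/\sqrt s$, then with probability at least $1-C/p$, $\widetilde\theta$ exists and $\|\widetilde\theta-\theta^*\|\le C\varepsilon$. On a lattice satisfying (3.1), one can take $\varepsilon\asymp\rho(\ln p)$ whenever this quantity is small enough.*

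*(ii) On a lattice satisfying (3.1), every estimator of $\Omega^*_{yx}$ has an error at least $c\min\{1,\rho(\ln(ep/s))\}$, with probability at least $c$, for some model satisfying (H$_1$).*

*Proof.* See Section 5.5. ∎

The two bounds match when $s\le p^{1-\gamma}$ for a fixed $\gamma>0$, and otherwise up to a logarithm.

**Remark 3.1** (Order of magnitude). Take $d=1$, $s=n$ and $R=n^{-2}$, which allows a smooth profile over $n$ consecutive predictors. The best squared errors have the following orders.

| | $\eta=0$ | $\mu=0$ | full objective (1.2) | minimax, reached by $\widetilde\theta$ |
|---|---|---|---|---|
| $p=n^2$ | inconsistent | inconsistent | $n^{-2/5}$ | $(\ln n/n)^{2/3}$ |
| $p=n^3$ | inconsistent | inconsistent | inconsistent | $(\ln n/n)^{2/3}$ |

**Remark 3.2** (Number of observations). Let $d=1$ and $s\ge n\ge\ln p$, so that the $\ell_1$ penalty alone is inconsistent. By (3.2), the full objective can be made uniformly consistent if and only if
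$$n\gg\sqrt{p\,sR}.$$
The prior alone needs $n\gg p\sqrt R$, while the best estimator needs $n\gg s\sqrt R$ up to a logarithm. The combined penalty requires the geometric mean of these two sample sizes.

**Remark 3.3** (Very high dimension). The first term of $s\chi/n$ equals $(s/n)^{2/(d+2)}(R\sqrt{p/s})^{d/(d+2)}$. Up to logarithms, it is the minimax rate for links whose roughness has been multiplied by $\sqrt{p/s}$. Once $p/s\ge(s/(nR))^4$, we have $\chi\ge(p/s)^{1/12}$, and so $\varepsilon_n^2\asymp s\ln(ep/s)/n$. This is the rate obtained with no prior at all.

## 4. Conclusion

The structural prior of [4, 12] does improve the rate of estimation, provided that $\mu$ is taken below the range covered by the earlier theory. A smooth prior damps the noise on the inactive predictors without removing it, and this is why a power of $p$ appears. Changing $\beta$ does not help, whereas a coordinatewise Laplace prior does.

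Our constants depend on $q$, the design is Gaussian and well conditioned, and the calibrations in the upper bounds use $s$ and $R$. A growing number of responses and strongly correlated predictors remain to be studied.

## 5. Technical proofs

### 5.1. Preliminaries

We use three standard facts.

* **(G1)** If $\varphi$ is $\sigma$-Lipschitz, then $\mathbb P(\varphi(\zeta)-\mathbb E\varphi(\zeta)\ge x)\le e^{-x^2/2\sigma^2}$. In particular, the mean and any median differ by at most $C\sigma$.
* **(G2)** If $\varphi$ is convex and $0\preceq\Gamma\preceq M^2I_p$, then $\mathbb E\varphi(\Gamma^{1/2}\zeta)\le\mathbb E\varphi(M\zeta)$. This is Jensen's inequality after adding an independent Gaussian vector.
* **(G3)** (Matrix deviation inequality [9].) Let $G$ be an $n\times p$ standard Gaussian matrix and let $T\subset\mathbb R^p$ be bounded and symmetric. With probability at least $1-2e^{-x^2}$,
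$$\sup_{u\in T}\big|\|Gu\|-\sqrt n\|u\|\big|\le C\Big(\mathbb E\sup_{u\in T}\langle\zeta,u\rangle+x\sup_{u\in T}\|u\|\Big).$$

Let $\mathcal C_\varepsilon$ be the set of points within distance $\varepsilon$ of $\mathcal B_\varepsilon$. For $M\ge1$, we have $M\mathcal B_\varepsilon\subset\mathcal B_{M\varepsilon}$ and $M\mathcal C_\varepsilon\subset\mathcal C_{M\varepsilon}$. Since $\delta$ is non-increasing,
$$\varepsilon\ge n^{-1/2}\ \text{ and }\ \delta(C\varepsilon)\le C'\varepsilon\quad\Longrightarrow\quad\varepsilon_n\le C''\varepsilon. \tag{5.1}$$

For a parameter $\theta$, write
$$\Omega=\Omega_{yy},\quad B=-\Omega_{yx}^t\Omega^{-1},\quad\Delta=B-B^*,\quad r=Y-XB,\quad P=\|X\Delta\|^2/n,$$
and let $\Omega^*=\Omega^*_{yy}$ and $\xi=X^tE/n$. For $\beta=1$, stationarity in $\Omega_{yx}$ and in $\Omega_{yy}$ reads
$$X^tr/n=\eta LB+\mu Z, \tag{5.2}$$
$$\Omega^{-1}=S_{yy}-B^t(S_{xx}+\eta L)B+\lambda Z'. \tag{5.3}$$
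Here $Z$ is a subgradient of $|\cdot|_1$ at $B\Omega$, and $Z'$ has zero diagonal. For any $\beta>0$, a local minimizer with $LB\ne0$ satisfies the same equations, with $\eta$ replaced by $\eta\beta\operatorname{tr}(\Omega B^tLB)^{\beta-1}$.

By Bernstein's inequality, for $\varepsilon\le1$ and with probability at least $1-Ce^{-n\varepsilon^2}$,
$$\|E^tE/n-\Omega^{*-1}\|+\|B^{*t}\xi\|\le C\varepsilon\qquad\text{and}\qquad\|XB^*\|\le C\sqrt n. \tag{5.4}$$

**Lemma 5.1.** *Let $N$ be a norm on $\mathbb R^p$ with $N\ge\varepsilon\|\cdot\|$ and $\mathbb E\sup_{N(u)\le1}\langle\zeta,u\rangle\le C\sqrt n$. With probability at least $1-2e^{-n\varepsilon^2}$, for all $u$,*
$$c\|u\|-CN(u)\le\|Xu\|/\sqrt n\le C\|u\|+CN(u). \tag{5.5}$$

*Proof.* Apply (G3) with $x=\sqrt n\,\varepsilon$ to the image of the unit ball of $N$ under $\Sigma_{xx}^{*\,1/2}$. Its radius is at most $\sqrt\kappa/\varepsilon$, and by (G2) the expected supremum is at most $C\sqrt n$. Conclude by homogeneity. ∎

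We will apply (5.5) to $p\times q$ matrices, column by column. Let $\mathcal O=\{\Omega:\ \Omega^*/2\preceq\Omega\preceq2\Omega^*\}$.

**Lemma 5.2.** *Consider (1.2) with $\beta=1$, $\lambda\le\varepsilon$, and any norm of $\Omega_{yx}$ as its last term. Assume (5.4). Assume also that, for each fixed $\Omega\in\mathcal O$, every minimizer in $\Omega_{yx}$ satisfies*
$$\|\Delta\|+\sqrt P+\eta\|B\|_L^2\le C\varepsilon. \tag{5.6}$$
*If $\varepsilon$ is small enough, global minimizers exist and they all lie within $C\varepsilon$ of $\theta^*$.*

*Proof.* The three data terms of (1.2) add up to $\operatorname{tr}(r\Omega r^t)/n\ge0$. Hence the objective is coercive on $\mathcal O\times\mathbb R^{q\times p}$. Let $\theta$ be any minimizer on this set, and let $\Gamma=S_{yy}-B^t(S_{xx}+\eta L)B$. Then
$$\Gamma=E^tE/n+B^{*t}\xi+\xi^tB^*-(B^tS_{xx}B-B^{*t}S_{xx}B^*)-\eta B^tLB,$$
so $\|\Gamma-\Omega^{*-1}\|\le C\varepsilon$ by (5.4) and (5.6).

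Moving $\Omega$ towards $\Omega^*$ with $\Omega_{yx}$ fixed cannot decrease the objective. Therefore $\langle\Gamma-\Omega^{-1},\Omega-\Omega^*\rangle\le\lambda|\Omega-\Omega^*|_1$, and
$$c\|\Omega-\Omega^*\|^2\le\langle\Omega^{*-1}-\Omega^{-1},\Omega-\Omega^*\rangle\le C\varepsilon\|\Omega-\Omega^*\|.$$
Since $\Omega_{yx}^t=-B\Omega$, we get $\|\theta-\theta^*\|\le C\varepsilon$. In particular every constrained minimizer is interior. By convexity, the constrained minimizers are exactly the global ones. ∎

### 5.2. Proof of Theorem 2.1

*Step 1: the noise.* Given $E$ with $\|E\|^2\le Cn$, each column of $\xi$ is Gaussian with covariance at most $M^2I_p/n$, for a constant $M\ge1$. By (G2), its expected distance to $M\mathcal B_\varepsilon$ is at most $M\delta(\varepsilon)\le M\varepsilon$. By (G1), with probability at least $1-Ce^{-n\varepsilon^2}$, all the columns lie in $3M\mathcal C_\varepsilon$. Taking $C_0=6M$ and $U=w/\eta$, we can write
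$$\xi=z+\eta LU+e,\qquad|z|_\infty\le\mu/2,\qquad\|U\|+\eta\|U\|_L^2+\|e\|\le C\varepsilon. \tag{5.7}$$

Define
$$N(u)=\frac{\varepsilon}{\sqrt s}|u|_1+\sqrt{\varepsilon\eta}\,\|u\|_L+\varepsilon\|u\|.$$
If $N(u)\le1$, then $\langle\zeta/\sqrt n,u\rangle\le1+\operatorname{dist}(\zeta/\sqrt n,\mathcal B_\varepsilon)/\varepsilon$, so Lemma 5.1 applies. We work on the event where (5.4), (5.5) and (5.7) hold.

Fix $\Omega\in\mathcal O$ and a solution $B$ of (5.2). By Lemma 5.2, it suffices to prove (5.6). For the rest of this proof, rows carry the inner product $\langle x,y\rangle=x\Omega y^t$. This changes the Euclidean norms only by constant factors and preserves (1.1).

With $G=\mu Z-z$, equation (5.2) becomes
$$S_{xx}\Delta+\eta L(\Delta-U)+G=e-\eta LB^*. \tag{5.8}$$
Let $\mathcal S$ be the set of non-zero rows of $B^*$, so that $|\mathcal S|\le s$. We have $\|G_j\|\le C\mu$ for all $j$. For $j\notin\mathcal S$ we have $\Delta_j=B_j$, and hence
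$$\langle G_j,\Delta_j\rangle\ge\tfrac\mu2|\Delta_j\Omega|_1\ge c\mu\|\Delta_j\|. \tag{5.9}$$
Note also that $\eta\|B^*\|_L^2\le C\varepsilon^2$ and $\mu\sqrt s=C_0\varepsilon$.

*Step 2: a first estimate.* Pairing (5.8) with $\Delta$, and using (5.7), (5.9) and the Cauchy–Schwarz inequality, gives
$$P+\eta\|\Delta\|_L^2+\mu|\Delta|_1\le C\varepsilon(1+\|\Delta\|).$$
Thus $N(\Delta)\le C\varepsilon(1+\|\Delta\|)$. If $\|\Delta\|>1$, then (5.5) yields $c\|\Delta\|\le C\sqrt\varepsilon\|\Delta\|$, which is impossible for small $\varepsilon$. Consequently
$$\|\Delta\|\le1\qquad\text{and}\qquad N(\Delta)+\eta\|\Delta\|_L^2+\eta\|B\|_L^2\le C\varepsilon. \tag{5.10}$$

*Step 3: a nonlinear test function.* Let $K\ge1$ be a constant to be chosen, and assume $K\varepsilon\le1$. The constants in this step do not depend on $K$. Set
$$a=\mu/K,\qquad V=\Delta-U,\qquad\vartheta_j=\min\{1,\|V_j\|/a\},\qquad\Phi_j=\vartheta_jV_j .$$
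We pair (5.8) with $\Phi$ and bound each term.

*The Laplacian terms.* The map $\psi(x)=x\min\{1,\|x\|/a\}$ is 2-Lipschitz and is the gradient of a convex function. Hence $\langle x-y,\psi(x)-\psi(y)\rangle\ge\frac12\|\psi(x)-\psi(y)\|^2$. By (1.1), $\langle LV,\Phi\rangle\ge\frac12\|\Phi\|_L^2$, and so
$$\eta\langle LV+LB^*,\Phi\rangle\ge-\tfrac\eta2\|B^*\|_L^2\ge-C\varepsilon^2. \tag{5.11}$$

*The $\ell_1$ term.* For $j\notin\mathcal S$, (5.9) gives $\langle G_j,\Phi_j\rangle\ge\mu\vartheta_j(c\|V_j\|-C\|U_j\|)$. If $\|V_j\|\ge(2C/c)\|U_j\|$, this is at least $c\mu\|\Phi_j\|/2$. Otherwise, both $\vartheta_j\|U_j\|$ and $\|\Phi_j\|$ are at most a constant times $\|U_j\|^2/a$. In either case,
$$\langle G_j,\Phi_j\rangle\ge c\mu\|\Phi_j\|-CK\|U_j\|^2 .$$
For the rows in $\mathcal S$, we use $\mu\sum_{j\in\mathcal S}\|\Phi_j\|\le C\varepsilon\|\Phi\|$. Finally, $\|V_j-\Phi_j\|^2\le a\|\Phi_j\|$ for every $j$. Summing over the rows,
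$$\langle G,\Phi\rangle\ge cK\|V-\Phi\|^2-CK\varepsilon^2-C\varepsilon\|\Phi\|. \tag{5.12}$$

*The design term.* According to whether $\|V_j\|\ge2\|U_j\|$ or not, we have $\|\Phi_j\|\le2\|\Delta_j\|$ or $\|\Phi_j\|\le4\|U_j\|^2/a$. Hence $\mu|\Phi|_1\le C\varepsilon+CK\varepsilon^2\le C\varepsilon$. Moreover $\|\Phi\|_L\le2\|V\|_L$ and $\|\Phi\|\le\|V\|$. With (5.7) and (5.10), this gives $N(\Delta-\Phi)\le C\varepsilon$. Since $\Delta-\Phi=U+(V-\Phi)$, (5.5) yields
$$\langle S_{xx}\Delta,\Phi\rangle\ge\frac P2-\frac{\|X(\Delta-\Phi)\|^2}{2n}\ge\frac P2-C\|V-\Phi\|^2-C\varepsilon^2. \tag{5.13}$$

*Step 4: conclusion.* The left-hand sides of (5.11)–(5.13) add up to $\langle e,\Phi\rangle\le C\varepsilon\|\Phi\|$. Fix $K$ so large that the total coefficient of $\|V-\Phi\|^2$ is non-negative. Since $\|\Phi\|\le\|\Delta\|+C\varepsilon$, we obtain
$$P\le C\varepsilon^2+C\varepsilon\|\Delta\|.$$
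By (5.5) and (5.10), we also have $c\|\Delta\|\le\sqrt P+C\varepsilon$. These two inequalities and (5.10) give (5.6). ∎

### 5.3. Proof of Theorem 2.2

We may assume $\varepsilon\ge n^{-1/2}$, since the probability bound is void otherwise. Set
$$M=5A^2,\qquad\tau=(2A)^{-1/2},\qquad\nu=\min\Big\{1,\frac R{2AM^2\varepsilon^2}\Big\}.$$
For small $\varepsilon$, we have $\nu\in[\nu_0,1]$. Take $f$ and $g$ from (H$_2$), and let $B^*$ have first column $b=\tau f+M\varepsilon g$ and all other columns zero. Then $\|b\|\le1$ and $\|b\|_L^2\le A\tau^2\nu_0+AM^2\varepsilon^2\nu\le R$, so (H$_1$) holds.

We work on the event where (5.4) holds and
$$\|f^t\xi\|+\|g^t\xi\|\le C\varepsilon,\qquad\|Xf\|+\|Xg\|\le C\sqrt n,\qquad\|\xi\|\le C\sqrt p .$$
Three more events will be added. None of them depends on the regularization parameters, and each fails with probability at most $Ce^{-n\varepsilon^2}$.

Suppose that, for some parameters, a local minimizer $\theta$ satisfies $\|\theta-\theta^*\|\le\varepsilon$. We show that $\varepsilon_n\le C\varepsilon$, which proves the theorem.

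*Step 1: two test vectors.* We have $\|B\Omega-B^*\|\le\varepsilon$ and $\|\Omega-I_q\|\le\varepsilon$, hence $\|\Delta\|\le4\varepsilon$. Denote first columns by the superscript $1$. By (H$_2$), for small $\varepsilon$,
$$\langle Lf,B^1\rangle\ge\frac{\tau\nu_0}A-4A\nu_0\varepsilon\ge c\nu_0,\qquad\langle Lg,B^1\rangle\ge\frac{M\varepsilon\nu}A-4A\nu\varepsilon\ge\nu\varepsilon .$$
In particular $LB\neq0$. So (5.2) and (5.3) hold, after renaming $\eta$ if $\beta\ne1$.

On the support of $f$, we have $Z_{j1}=1$ unless $(B\Omega)_{j1}\le0$. The exceptional indices satisfy $\tau^2\sum f_j^2\le\varepsilon^2$. Since $|f|_1\ge1/|f|_\infty\ge\sqrt s/A$, it follows that
$$\langle f,Z^1\rangle\ge\sqrt s\,(1/A-2\varepsilon/\tau)\ge c\sqrt s .$$
Also $|\langle g,Z^1\rangle|\le\sqrt s$. Let $W=X^tr/n$. Pairing the first column of (5.2) with $f$ and with $g$ gives
$$\mu\sqrt s+\eta\nu_0\le C\|f^tW\|,\qquad\eta\nu\varepsilon\le\|g^tW\|+\mu\sqrt s. \tag{5.14}$$

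The trace of (5.3) does not involve $\lambda$. Together with (5.4), it gives
$$\|XB\|^2/n+\eta\|B\|_L^2\le\|XB^*\|^2/n+C\varepsilon. \tag{5.15}$$
Hence $\|r\|\le C\sqrt n$, and (5.14) provides the crude bounds $\mu\le C$ and $\eta\le Cp^2$.

*Step 2: the residual is almost in the span of the noise.* Let $\Pi$ be the orthogonal projection onto the complement of the column span of $E$. Write $r=E\alpha+\Pi r$, where $\alpha$ is a $q\times q$ matrix with $\|\alpha\|\le C$ and $\Pi r=-\Pi X\Delta$. Then $W=\xi\alpha+X^t\Pi r/n$. We claim that
$$\|\Pi r\|\le C\varepsilon\sqrt n. \tag{5.16}$$

For $\pi=(\alpha,\Omega,\mu,\eta)$ and $\|U\|\le4\varepsilon$, define
$$H_\pi(U)=\langle\xi\alpha,U\Omega\rangle-\tfrac\eta2\|(B^*+U)\Omega^{1/2}\|_L^2-\mu|(B^*+U)\Omega|_1 .$$
Equation (5.2) says that $\Delta$ maximizes the concave function $H_\pi(U)+\langle\Pi r,XU\Omega\rangle/n$. Thus, for all such $U$,
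$$\tfrac1n\|\Pi X\Delta\,\Omega^{1/2}\|^2\le\tfrac1n\langle\Pi X\Delta,\Pi XU\Omega\rangle+H_\pi(\Delta)-H_\pi(U). \tag{5.17}$$

The parameter $\pi$ lies in the deterministic set defined by $\|\alpha\|\le C$, $\|\Omega-I_q\|\le1/2$, $0\le\mu\le C$ and $0\le\eta\le Cp^2$. On this set, $H_\pi(U)$ is $Cp^2$-Lipschitz in $\pi$. Take a net of mesh $1/(np^2)$. It has at most $(Cnp^4)^{2q^2+2}\le e^{Cn}$ points, because $n\ge\ln p$.

For each point $\pi'$ of the net, let $U_{\pi'}$ be the maximizer of least norm of $H_{\pi'}$ on the ball $\|U\|\le4\varepsilon$. It is a function of $\xi$ alone, and $\Pi X$ is independent of $\xi$ given $E$. By (G1) and a union bound, with probability at least $1-e^{-n}$, we have $\|\Pi XU_{\pi'}\|\le C\varepsilon\sqrt n$ for all $\pi'$.

Choose the point $\pi'$ nearest to $\pi$. Then $H_\pi(\Delta)-H_\pi(U_{\pi'})\le C/n\le C\varepsilon^2$. With $x=\|\Pi r\|/\sqrt n$, inequality (5.17) becomes $x^2\le C\varepsilon x+C\varepsilon^2$. This proves (5.16).

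*Step 3: the regularization must be weak.* By (5.16), $\|f^tW\|+\|g^tW\|\le C\varepsilon$. So (5.14) gives
$$\mu\sqrt s\le C\varepsilon,\qquad\eta\nu_0\le C\varepsilon,\qquad\eta\nu\le C. \tag{5.18}$$
Moreover $\langle XB^*,X\Delta\rangle/n=\langle B^*,\xi-W\rangle$ has absolute value at most $C\varepsilon$. Expanding (5.15), we get
$$P+\eta\|B\|_L^2\le C\varepsilon. \tag{5.19}$$
Since $E(I_q-\alpha)=(I_n-\Pi)X\Delta$, it follows that $\|I_q-\alpha\|\le C\sqrt\varepsilon\le1/2$.

Now write $W=\mu Z+L(\eta\Delta)+\eta LB^*$. By (5.18), $\|\eta LB^*\|\le C\eta(\nu_0+\varepsilon\nu)\le C\varepsilon$. For the middle term there are two cases.

* If $\nu=1$, then $\eta\le C$ and $\|L(\eta\Delta)\|\le C\varepsilon$.
* If $\nu<1$, then $\eta\le C\varepsilon^2/R$. Hence $\|\eta\Delta\|\le C\varepsilon^3/R$ and, by (5.19), $\|\eta\Delta\|_L^2\le2\eta(\eta\|B\|_L^2+\eta R)\le C\varepsilon^3/R$.

In both cases, every column of $W$ lies in $\mathcal C_{C\varepsilon}$.

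*Step 4: back to white noise.* By convexity and symmetry, the first column of $W\alpha^{-1}$ lies in $\mathcal C_{C_1\varepsilon}$, for a deterministic constant $C_1$. This column has the form $\xi^1+X^t\Pi y/n$ with $\|y\|\le C\varepsilon\sqrt n$.

Let $u$ be the unit vector pointing from the projection of $\xi^1$ on $\mathcal B_{C_1\varepsilon}$ towards $\xi^1$, with $u=0$ if they coincide. It is a function of $\xi$, so $\|\Pi Xu\|\le3\sqrt n$ with probability at least $1-e^{-n}$. On this event,
$$\operatorname{dist}(\xi^1,\mathcal B_{C_1\varepsilon})\le C_1\varepsilon+|\langle\Pi Xu,y\rangle|/n\le C\varepsilon .$$

Finally, $\xi^1=\sigma\zeta/\sqrt n$, where $\zeta$ is standard Gaussian and $\sigma=\|E^1\|/\sqrt n\ge1/2$. Hence $\operatorname{dist}(\zeta/\sqrt n,\mathcal B_{2C_1\varepsilon})\le C\varepsilon$. By (G1), this distance is at least $\delta(2C_1\varepsilon)-2\varepsilon$ with probability at least $1-e^{-n\varepsilon^2}$. Thus $\delta(2C_1\varepsilon)\le C\varepsilon$, and (5.1) gives $\varepsilon_n\le C\varepsilon$.

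If $\eta=0$, Step 3 needs no component $Lw$, so we may use the sets $\mathcal B$ defined with $R=\infty$. If $\mu=0$, it needs no component $z$, so we may use those defined with $s=p$. This gives the last two assertions. ∎

*Proof of Remark 2.2.* The Elastic-Net solves (5.2), which does not depend on $\Omega$ when $q=1$. The upper bound is therefore (5.6).

For the lower bound, take $\Omega=1$ and assume $\|\Delta\|+\sqrt P\le\varepsilon$. Then (5.14) is unchanged and (5.16) is immediate. Pairing (5.2) with $B$ gives
$$\eta\|B\|_L^2\le\langle B^*,W\rangle+\langle X\Delta,r\rangle/n\le C\varepsilon,$$
which proves (5.19). The rest of Steps 3 and 4 does not use (5.3). ∎

### 5.4. Proof of Theorem 3.1

*Hypothesis (H$_2$).* For an integer $h\ge2$, consider the function $\prod_{k=1}^d\sin^2(\pi i_k/h)$ on a copy of $\{0,\dots,h\}^d$ inside the lattice, extended by zero. It vanishes on the boundary of this box, and its second differences are at most $Ch^{-2}$ in absolute value. After normalization, it gives a unit vector $g_h$ with
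$$0\le g_h\le Ch^{-d/2},\qquad\|g_h\|_L^2\asymp h^{-2},\qquad\|Lg_h\|\le Ch^{-2}.$$
Let $h_0=\lfloor s^{1/d}/2\rfloor-1\ge2$. The lattice contains two disjoint boxes of side $h_0+1$, with at most $s$ points in total. Take $\nu_0=s^{-2/d}$. Place $f=g_{h_0}$ in the first box, and $g=g_h$ in the second, with $2\le h\le h_0$ and $h\asymp\nu^{-1/2}$. This proves (H$_2$).

*Spectral estimates.* The eigenvalues of $L$ are $\sum_i4\sin^2(\pi k_i/2m)\asymp\|k\|^2/m^2$, for $k\in\{0,\dots,m-1\}^d$. Its cosine eigenvectors have entries bounded by $(2^d/p)^{1/2}$. Let $\gamma(t)$ be $\sqrt t$, $\ln(et)$ or $1$, for $d=1,2,3$ respectively. Summing over $k$ gives, for $1\le t\le m^2$,
$$v(t)\le Ct^{-d/2},\qquad\|Q_t\|^2\asymp p\,t^{-d/2},\qquad\|tL^{1/2}Q_t\|^2\asymp p\,\gamma(t). \tag{5.20}$$
Note that $t^{1-d/2}\le\gamma(t)$. We also use $\|Q_t\|_2\le1$, $\|tLQ_t\|_2\le1$ and $\|tL^{1/2}Q_t\|_2\le\sqrt t$.

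For $\varepsilon\ge n^{-1/2}$, put $y=n\varepsilon^2/s\ge1/p$. Then $\sqrt n\,\mathcal B_\varepsilon$ consists of the vectors $z+Lw$ with
$$|z|_\infty\le\sqrt y,\qquad\|w\|^2\le py^3/a_1,\qquad\|w\|_L^2\le py^{3/2}/a_2. \tag{5.21}$$

**Lemma 5.3.** *Let $y\ge1/p$ and $t=\max\{1,y^{-2/d}\}$. One can write $\zeta=z+Lw+e$ with $|z|_\infty\le C\sqrt y$, $\mathbb E\|e\|^2\le C$ and*
$$\mathbb E\|w\|^2\le Cp\,t^{2-d/2}e^{-y},\qquad\mathbb E\|w\|_L^2\le Cp\,\gamma(t)\,e^{-y}.$$

*Proof.* We alternate smoothing and thresholding. If $y\le1$, let $x_0=Q_t\zeta$ and $w_0=tx_0$. Otherwise, let $x_0=\zeta$ and $w_0=0$. Let $t_k=4^kt$, and let $k^*$ be the last index with $t_k\le m^2$. For a large constant $M$, define
$$e_k=\mathrm{soft}(x_k,M\sqrt y\,2^{-k/4}),\qquad x_{k+1}=Q_{t_{k+1}}e_k,\qquad w_{k+1}=t_{k+1}x_{k+1}.$$
We have $\zeta=x_0+Lw_0$ and $e_k=x_{k+1}+Lw_{k+1}$. Hence the decomposition holds with
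$$z=\sum_{k\le k^*}(x_k-e_k),\qquad w=\sum_{k\le k^*}w_k,\qquad e=e_{k^*}.$$
Summing the thresholds gives $|z|_\infty\le C\sqrt y$.

Each $e_k$ is an odd, 1-Lipschitz function of $\zeta$. So each coordinate of $x_k$ is centered and, by (5.20), is $\sigma_k$-Lipschitz with $\sigma_k^2=Ct_k^{-d/2}\le C\min\{1,y\}\,2^{-k}$. For such a coordinate $x$, (G1) gives
$$\mathbb E(|x|-a)_+^2\le4\sigma_k^2e^{-a^2/2\sigma_k^2}.$$
For $M$ large, it follows that
$$\mathbb E\|e_k\|^2\le Cp\,t_k^{-d/2}\exp\big(-2^{k/2}\max\{1,y\}\big).$$
This is at most $C$ when $k=k^*$. To finish, sum the bounds $\|w_{k+1}\|\le t_{k+1}\|e_k\|$ and $\|w_{k+1}\|_L\le\sqrt{t_{k+1}}\,\|e_k\|$ with Minkowski's inequality, and bound $w_0$ by (5.20). ∎

*Upper bound on $\varepsilon_n$.* Take $y=\chi$ if $\chi\le1$, and $y=1+6\ln\chi$ otherwise. By (3.1), $s\chi\ge n^{d/(d+2)}$, so the corresponding $\varepsilon$ is at least $n^{-1/2}$. The definition of $\chi$ gives
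$$a_1t^{2-d/2}e^{-y}\le Cy^3\qquad\text{and}\qquad a_2\gamma(t)e^{-y}\le Cy^{3/2}.$$
For $\chi>1$, this uses $\max\{a_1,a_2\}\le\chi^6$.

By Lemma 5.3, (5.21) and Markov's inequality, $\operatorname{dist}(\zeta,\sqrt n\,\mathcal B_{C\varepsilon})\le C$ with probability at least $1/2$. By (G1), the mean of this distance is also bounded. So (5.1) gives $\varepsilon_n^2\le C(s/n)\ln(1+\chi)$.

Alternatively, take $y=4\ln(ep/s)$ and $w=0$. Then $\mathbb E\|\mathrm{soft}(\zeta,\sqrt y)\|^2\le4pe^{-y/2}\le sy$, and hence $\varepsilon_n^2\le4s\ln(ep/s)/n$.

*Lower bound on $\varepsilon_n$.* Take $\varepsilon=\varepsilon_n$. Then $\zeta=z+Lw+e$, where $(z,w)$ satisfies (5.21) and $\mathbb E\|e\|\le\sqrt{sy}$. In particular $\mathbb E\|z+e\|\le2\sqrt{py}$. Let $y_0$ be a small constant.

Suppose first that $y\le y_0$, and put $t=(y_0/y)^{2/d}\in[1,m^2]$. Apply $Q_t$ and $tL^{1/2}Q_t$ to the decomposition. Since $\mathbb E\|\Gamma\zeta\|\ge c\|\Gamma\|$ for every matrix $\Gamma$, (5.20) gives
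$$c\sqrt{y/y_0}\le2\sqrt y+\frac1t\sqrt{y^3/a_1},\qquad c\sqrt{\gamma(t)}\le2\sqrt{ty}+\sqrt{y^{3/2}/a_2}.$$
Here $ty=y_0t^{1-d/2}\le y_0\gamma(t)$. For $y_0$ small, the first term of each right-hand side is absorbed by the left-hand side. We obtain $y^{2+4/d}\ge ca_1$ and $y^{3/2}\ge ca_2\gamma(t)$, which imply $y\ge c\chi$.

Suppose now that $y>y_0$. We have
$$\|\mathrm{soft}(\zeta,\sqrt y)\|\le\|Lw\|+\|e\|\le C\min\{\|w\|,\|w\|_L\}+\|e\|.$$
The left-hand side has mean at least $\sqrt p\,\mathbb E(|\zeta_1|-\sqrt y)_+\ge c\sqrt p\,e^{-y}$. Hence
$$\min\big\{p/s,\ \max\{a_1,a_2\}\big\}\le Cy^3e^{2y}.$$
Since $\chi\le C(1+\max\{a_1,a_2\})$, this gives $\ln(1+\min\{p/s,\chi\})\le Cy$. ∎

### 5.5. Proof of Theorem 3.2

*Part (i).* Let $J(U)=|U|_1+t|LU|_1$. For all $x$ and $u$,
$$\langle x,u\rangle=\langle Q_tx,u+tLu\rangle\le|Q_tx|_\infty J(u).$$
Since $\mathbb E|Q_t\zeta|_\infty\le C\sqrt{v(t)\ln p}$, Lemma 5.1 applies to $N=\varepsilon J/\sqrt s+\varepsilon\|\cdot\|$. A Gaussian union bound, conditionally on $E$, gives $|Q_t\xi|_\infty\le\mu/2$ with probability at least $1-C/p$, provided that $C_0$ is large. Note that $e^{-n\varepsilon^2}\le1/p$.

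Let $B^\circ$ minimize $\|B-B^*\|^2+t\|B\|_L^2$ among the matrices whose non-zero rows lie in $\mathcal S$. Then $\|B^\circ-B^*\|\le C\varepsilon$, and $tLB^\circ=B^*-B^\circ$ on the rows of $\mathcal S$.

For any vector $x$ supported in $\mathcal S$, every term in the expansion (1.1) of $\langle\operatorname{sign}(x),Lx\rangle$ is non-negative. Keeping only the edges that leave $\mathcal S$, we get
$$\sum_{j\in\mathcal S}|(Lx)_j|\ge\langle\operatorname{sign}(x),Lx\rangle\ge\sum_{i\notin\mathcal S}\sum_{j\in\mathcal S}|L_{ij}||x_j|\ge\sum_{i\notin\mathcal S}|(Lx)_i| .$$
Therefore $t|LB^\circ|_1\le2|B^*-B^\circ|_1\le C\sqrt s\,\varepsilon$. Since $B^\circ$ is deterministic, we also have $\|X(B^\circ-B^*)\|\le C\varepsilon\sqrt n$ with probability at least $1-Ce^{-n}$.

Fix $\Omega\in\mathcal O$. The corresponding $B$ minimizes $\|(Y-XB)\Omega^{1/2}\|^2/n+2\mu J(B\Omega)$. With $D=B-B^\circ$, the triangle inequality gives
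$$J(B\Omega)-J(B^\circ\Omega)\ge J(D\Omega)-C\sqrt s\,\|D\|-2t|LB^\circ\Omega|_1 .$$
Compare the objective at $B$ and at $B^\circ$, and use $2\langle\xi,D\Omega\rangle\le\mu J(D\Omega)$. This yields
$$P+\mu J(D)\le C\varepsilon^2+C\varepsilon\|D\|.$$
By (5.5), $c\|D\|\le\sqrt P+C\varepsilon+CN(D)$. For small $\varepsilon$, these inequalities give $\|D\|+\sqrt P\le C\varepsilon$. We conclude by Lemma 5.2 with $\eta=0$.

On a lattice, take $t=0$ if $s\ln p\le nR$. Otherwise take $t=(s\ln p/(nR))^{2/(d+2)}$. In the second case, $tR=\rho^2(\ln p)\le1$, so $1\le t\le s^{2/d}\le m^2$. Then (5.20) gives $1+sv(t)\le Cs\,t^{-d/2}$, and the stated rate follows.

*Part (ii).* Let $\ell=\ln(ep/s)$ and $2\le h\le h_0$. The lattice contains $k'=\lfloor m/(h+1)\rfloor^d$ disjoint boxes of side $h+1$, each carrying a copy $g^{(i)}$ of $g_h$. Put $k=\lfloor s^{1/d}/(h+1)\rfloor^d\le k'$. Then $k\asymp s/h^d$ and $\ln(ek'/k)\asymp\ell$.

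We use the Varshamov–Gilbert bound, in its sparse form [11, Lem. 4.10] when $k\le k'/8$ and on $k$ fixed coordinates otherwise. It gives a family of vectors $\omega\in\{0,\pm1\}^{k'}$, each with $k$ non-zero entries, with pairwise squared distances at least $ck$ and log-cardinality at least $ck\ell$.

Take $\Sigma^*_{xx}=I_p$ and $\Omega^*_{yy}=I_q$. Let $B^*$ have first column $ak^{-1/2}\sum_i\omega_ig^{(i)}$ and all other columns zero, where
$$a^2=c\min\Big\{1,\ Rh^2,\ \frac{s\ell}{nh^d}\Big\}.$$
These models satisfy (H$_1$), and their direct links are separated by $ca$. Their Kullback–Leibler divergences are at most $2na^2$, which is a small multiple of $k\ell$. Fano's lemma, or the two-point bound when the family has two elements [20, Chap. 2], gives an error at least $ca$ with probability at least $c$.

It remains to choose $h$ as the integer of $[2,h_0]$ nearest to $(s\ell/(nR))^{1/(d+2)}$. Since $Rh_0^2\ge c$ by (3.1), this gives $a\ge c\min\{1,\rho(\ell)\}$ in all cases. ∎
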